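# Exact joint blind source separation of correlated source component vectors under a rank condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Second-order joint blind source separation (JBSS) assumes that its $N$ source component vectors (SCVs) are mutually uncorrelated, and its standard algorithms are in general biased when they are not. We replace this assumption by a bound $r$ on the rank of the cross-covariance between each SCV and the others. The strength of the correlations is unrestricted. For $N\ge4$ and $r\ge3$, we prove that a generic model with $K$ datasets is identifiable from its covariance if and only if $K\ge r+2$. SCVs may therefore be correlated in all but two of their $K$ dimensions. For every $N\ge2$, we give an analytic solution that is exact for generic models when $K\ge4(r+1)^2+r+2$. We also give a convex solution that is exact under a gap and incoherence condition. For well-conditioned models with a fixed gap and Gaussian loadings, it succeeds with high probability once $K$ is of order $r+\log N$. The exactness statements concern the true covariance of the data.**

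***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Correlated Sources, Identifiability.**

## I. Introduction

Blind source separation recovers latent signals from their mixtures. When several related datasets are available, as in multi-subject functional magnetic resonance imaging (fMRI), joint blind source separation (JBSS) also uses the dependence between datasets. It groups one source from each dataset into a source component vector (SCV), and looks for demixing matrices that make different SCVs unrelated.

Independent vector analysis (IVA) [2] asks for independent SCVs. Its Gaussian version (IVA-G) [3], multiset canonical correlation analysis (MCCA) [6], and generalized joint diagonalization [7] need only uncorrelated SCVs. Under these assumptions, the identifiability conditions are known [3]–[5].

Gabrielson, Akhonda, Lehmann and Adali [1] recently gave an analytic solution, called analytic cross-correlation minimization (ACCM). They point out that real SCVs are typically correlated, and many of their experiments use correlated SCVs. Their theorem, however, still assumes that the SCVs are uncorrelated. It is thus natural to ask how much of this assumption JBSS needs.

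ACCM suggests where to look. It uses only one eigenvector per SCV, and that eigenvector is a combination of the SCV's sources that is uncorrelated with all other SCVs. We call such a combination a *private direction*. The usual model assumes that all $K$ directions of every SCV are private.

In this paper, we allow up to $r$ dimensions of each SCV to be correlated with the other SCVs, at any strength. We prove three results.

1. For $N\ge4$ SCVs and $r\ge3$, a generic model is identifiable if and only if $K\ge r+2$. Two private directions per SCV suffice, and one does not (Theorem 1).
2. An analytic solution separates generic models when $K\ge4(r+1)^2+r+2$ (Theorem 2 and Corollary 1).
3. Under a gap and incoherence condition, $N-1$ eigenvector problems and $N-1$ convex programs separate the sources exactly. The condition permits $r$ to be a constant fraction of $K$ (Theorem 3 and Corollary 2).

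Section II sets up the problem, and Section III defines the rank condition. Sections IV, V and VI prove the three results. Section VII relates them to earlier methods, Section VIII discusses their limits, and Section IX concludes.

## II. JBSS Problem Formulation

We observe $K$ real, zero-mean random vectors

$$x^{[k]}=A^{[k]}s^{[k]}\in\mathbb R^N,\qquad k=1,\dots,K, \tag{1}$$

where $N\ge2$ and each $A^{[k]}$ is invertible, with columns $a_n^{[k]}$. The $n$th SCV is $s_n=[s_n^{[1]},\dots,s_n^{[K]}]^\top$, with covariance $C_{s_n}$. The covariance $C_s$ of all $NK$ sources is positive definite. The sources need not be Gaussian or standardized.

We index $\mathbb R^{NK}$ by pairs $(k,n)$. A matrix $M$ of size $NK\times NK$ then has $N\times N$ *dataset blocks* $M^{[k,l]}$ and $K\times K$ *SCV blocks* $M_{mn}$. We call $M$ *dataset-diagonal* if $M^{[k,l]}=0$ for $k\ne l$. With $A$ the dataset-diagonal matrix of the $A^{[k]}$, the covariance of the data is $C_x=AC_sA^\top$.

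Two sets of mixing matrices are *equivalent* if they differ by column scalings and one column permutation common to all datasets. The goal is to recover $A$ up to equivalence.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $e_k$ for a standard basis vector, and $[X,Y]=XY-YX$.

## III. The Cross-Rank Cost

Let $r_n$ be the rank of the cross-covariance between $s_n$ and the concatenation of the other SCVs. The private directions of $s_n$ form a space of dimension $K-r_n$. We call $\max_n r_n$ the *cross-rank* of the sources, and we use the cross-rank of the demixed data as a JBSS cost.

The cross-rank is at most $r$ exactly when

$$(C_s)_{mn}=U_m\Theta_{mn}U_n^\top\qquad(m\ne n) \tag{2}$$

for some $U_n\in\mathbb R^{K\times r}$ and $\Theta_{mn}=\Theta_{nm}^\top\in\mathbb R^{r\times r}$. To obtain (2), choose $U_n$ whose range contains that of the $n$th cross-covariance. Uncorrelated SCVs are the case $r=0$. A typical origin of (2) is

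$$s_n=z_n+U_nv_n, \tag{3}$$

where the $z_n$ are uncorrelated with each other and with the factors $v_1,\dots,v_N$. The joint covariance $\Theta$ of the factors is arbitrary.

Let $\theta$ collect the entries of all $A^{[k]}$, $C_{s_n}$, $U_n$ and $\Theta_{mn}$ with $m<n$. "Generic" and "almost every $\theta$" refer to Lebesgue measure on the open set where $A$ is invertible and $C_s\succ0$.

For $r\ge1$, the usual costs miss the true sources for almost every $\theta$. Methods that whiten and then demix orthogonally, including ACCM and MCCA, return sources that are uncorrelated within each dataset, whereas the true sources are not. For IVA-G, replacing $s_n$ by $s_n+\operatorname{diag}(h)s_m$ changes the cost to first order by $\operatorname{tr}(\operatorname{diag}(h)(C_s)_{mn}C_{s_n}^{-1})$. This is generically nonzero, so the true demixing is not a stationary point.

## IV. Identifiability Conditions

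**Theorem 1 (identifiability with correlated SCVs):** Let $N\ge4$ and $r\ge3$.

- If $K\ge r+2$, then for almost every $\theta$, every representation of $C_x$ by model (1) with cross-rank at most $r$ has mixing matrices equivalent to the true ones.
- If $K\le r+1$, then for almost every $\theta$, there are infinitely many such representations with inequivalent mixing matrices.

In the first case, the true demixing is the only global minimizer of the cross-rank cost, up to equivalence. The proof reads the mixing matrices from the tangent space of the model at $C_x$. This strategy comes from the study of tensor identifiability [9].

*Proof:* Let $\Phi(\theta)=AC_sA^\top$, viewed as a polynomial map without the constraint $C_s\succ0$. For $K\ge r$, call $\theta$ *regular* if $A$ is invertible and every $U_n$ has rank $r$. Every representation with cross-rank at most $r$ comes from a regular $\theta$.

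We may rescale the columns of $A$, or multiply $U_n$ on the right by an invertible matrix, and compensate in the other parameters without changing $\Phi$. This brings each regular $\theta$ into one of finitely many *charts*. In a chart, one specified entry of each $a_n^{[k]}$ equals 1, and $r$ specified rows of each $U_n$ form the identity. Each chart is an affine space of dimension

$$p=KN(N-1)+Nr(K-r)+\tfrac12NK(K+1)+\tfrac12N(N-1)r^2 .$$

Steps 1–3 assume $K=r+2$.

*Step 1: a rank computation.* For $k\neq l$, let $\Phi_{kl}$ be $\Phi$ with dataset blocks $[k,l]$ and $[l,k]$ deleted. We show that its differential has rank at least $p-N$ somewhere. By symmetry, take $(k,l)=(1,K)$.

Use the chart in which each $A^{[k]}$ has unit diagonal and the last $r$ rows of $U_n$ form the identity. Choose the following point:

- $A=I$, and the first two rows of every $U_n$ are zero.
- $C_{s_n}$ has unit diagonal and $(1,2)$ entry $n$. For $j=1,\dots,r$, its $(1,j+2)$ entry is $j$ and its $(2,j+2)$ entry is 1.
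- The cross terms are $\varepsilon\Theta_{mn}$, with $\Theta_{mn}$ chosen below.

Consider a variation of all chart parameters except the $N$ entries $(C_{s_n})_{1K}$, and denote variations by dots. Write the variation of the first two rows of $U_n$ as $F_n/\varepsilon$, with $F_n\in\mathbb R^{2\times r}$. Let $D_{mn}$ be the diagonal matrix with entries $\dot A^{[k]}_{mn}$, $k=1,\dots,K$.

In these variables, the differential is polynomial in $\varepsilon$. At $\varepsilon=0$, its diagonal SCV blocks are $\dot C_{s_n}$, and its other SCV blocks are

$$D_{mn}C_{s_n}+C_{s_m}D_{nm}+\begin{bmatrix}0&F_m\Theta_{mn}\\ \Theta_{mn}F_n^\top&\dot\Theta_{mn}\end{bmatrix}. \tag{4}$$

It suffices to prove injectivity at $\varepsilon=0$, since injectivity then persists for small $\varepsilon\ne0$. Suppose that all these blocks vanish outside entries $(1,K)$ and $(K,1)$.

Let $\alpha_k$ and $\beta_k$ be the diagonal entries of $D_{mn}$ and $D_{nm}$. The upper left $2\times2$ corner of (4) gives

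$$\beta_1=-\alpha_1,\qquad\beta_2=-\alpha_2,\qquad n\alpha_1=m\alpha_2,\qquad n\alpha_2=m\alpha_1 .$$

As $m\ne n$, these four numbers are zero. The upper right corner then gives

$$\beta_{j+2}\,[j,\ 1]^\top+F_m\Theta_{mn}e_j=0. \tag{5}$$

Both rows of (5) hold for $j<r$, and the second row also holds for $j=r$. Hence

$$[1,\ -j]\,F_m\Theta_{mn}e_j=0\qquad(n\ne m,\ j<r). \tag{6}$$

Fix $m$. The vectors $\Theta_{mn}e_j$ in (6) can be chosen freely, and there are $(N-1)(r-1)\ge2r$ of them. List them with $j$ varying fastest, and set the first $2r$ equal to $e_1,e_1,e_2,e_2,\dots,e_r,e_r$. Consecutive vectors have different $j$. Each column of $F_m$ is therefore annihilated by two independent row vectors, so $F_m=0$.

Thus, for each $m$, (6) forces $F_m=0$ unless the cross terms lie in a proper algebraic set. Choose them outside these $N$ sets. Then all $F_m$ vanish, and the second row of (5) gives $D_{nm}=0$. Finally, $\dot\Theta_{mn}=0$ and $\dot C_{s_n}=0$. This proves injectivity.

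*Step 2: the tangent space determines the mixing.* Call a regular $\theta$ *good* if every $\Phi_{kl}$ has rank at least $p-N$ there. By Step 1, this holds outside a proper algebraic set. Goodness is invariant under the reparametrizations above, and a generic $\theta$ can be brought into any chart. Hence it also holds outside a proper algebraic subset of each chart.

Let $\mathcal T_\theta$ be the range of the differential of $\Phi$ at a good $\theta$. Its dimension is at most $p$. Varying the entries $(C_{s_n})_{kl}$ gives an $N$-dimensional subspace of $\mathcal T_\theta$ supported on blocks $[k,l]$ and $[l,k]$. By goodness, $\dim\mathcal T_\theta=p$, and no other element of $\mathcal T_\theta$ has this support. Therefore $\mathcal T_\theta$ determines the space

$$\{A^{[k]}DA^{[l]\top}: D\text{ diagonal}\}.$$

The rank-one elements of this space are the nonzero multiples of $a_n^{[k]}a_n^{[l]\top}$. They determine the mixing columns up to scale, together with their pairing across datasets.

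*Step 3: global uniqueness.* We use two facts about semialgebraic sets [8]. Polynomial images of such sets are semialgebraic and have no larger dimension. A set of dimension $p$ is locally a smooth $p$-dimensional manifold, outside a semialgebraic subset of smaller dimension.

The image $\mathcal M$ of the regular parameters has dimension $p$. Let $\mathcal E$ be the union of its exceptional subset and the image of the regular parameters that are not good. Working in charts shows that $\dim\mathcal E<p$.

If $C_x\in\mathcal M\setminus\mathcal E$, every regular preimage $\theta$ is good. Its space $\mathcal T_\theta$ lies in the tangent space of $\mathcal M$ at $C_x$, and equals it by dimension. By Step 2, all these preimages have equivalent mixing matrices.

Since $\Phi$ has rank $p$ on a dense open set, the semialgebraic set $\Phi^{-1}(\mathcal E)$ has empty interior. It therefore has measure zero.

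*Step 4: $K>r+2$.* Discarding datasets cannot increase the cross-rank, and it acts on $\theta$ as a coordinate projection. We apply Step 3 to every set of $r+2$ datasets that contains dataset 1.

*Step 5: $K\le r+1$.* If $K\le r$, every demixing has cross-rank at most $r$. If $K=r+1$, then

$$p-\tfrac12NK(NK+1)=Nr+\tfrac12N(N-1)>0 .$$

By the constant rank theorem, almost every point of a chart lies on a curve along which $\Phi$ is constant. Generically, all $\Theta_{mn}$ are invertible, and then $A$ and $C_x$ determine the remaining chart parameters. Thus $A$ varies along the curve. An equivalence class meets a chart in finitely many $A$, so infinitely many classes occur. ∎

## V. An Analytic Solution

### A. JBSS from pairs of private directions

Suppose that $u$ and $v$ are filters on the data that extract two private directions of the same SCV. The covariances of their outputs with $x^{[l]}$ are both parallel to $a_n^{[l]}$. Being parallel is a *linear* condition on the skew-symmetric matrix $uv^\top-vu^\top$. To keep the number of unknowns small, we restrict the filters to a few datasets.

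Choose a set $\mathcal I$ of *anchor* datasets, with concatenation $x_{\mathcal I}$. For $l\notin\mathcal I$, define

$$c_n^{[l]}=\mathrm E\{x_{\mathcal I}s_n^{[l]}\},\qquad M_l=\mathrm E\{x_{\mathcal I}x^{[l]\top}\}=[c_1^{[l]},\dots,c_N^{[l]}]A^{[l]\top}. \tag{7}$$

Let $\mathcal S_n$ be the span of the $c_n^{[l]}$ over $l\notin\mathcal I$. Put $\mathcal S=\sum_n\mathcal S_n$ and $\mathcal S_{-n}=\sum_{m\ne n}\mathcal S_m$. The space $\mathcal S$ is observable, since it is the sum of the ranges of the $M_l$.

**Algorithm 1: Analytic separation of correlated SCVs**

**Input:** the matrices $M_l$, $l\notin\mathcal I$.
**Output:** the mixing matrices $A^{[l]}$, $l\notin\mathcal I$.

1. Find the space $\mathcal K$ of skew-symmetric $\Xi$ with range in $\mathcal S$ such that $M_l^\top\Xi M_l=0$ for all $l\notin\mathcal I$. Let $\mathcal V$ be the sum of their ranges.
2. Find the space of linear maps $Z:\mathcal V\to\mathcal V$ such that $Z\Xi$ is skew-symmetric for all $\Xi\in\mathcal K$.
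3. Draw a standard Gaussian element of this space and compute its eigenspaces.
4. Take $a_n^{[l]}$ to span the image of the $n$th eigenspace under $M_l^\top$.

The algorithm uses linear systems and one eigendecomposition. Its cost is polynomial in $N|\mathcal I|$ and linear in $K$.

### B. Identifiability conditions of the analytic estimator

**Theorem 2 (exactness of Algorithm 1):** Assume that

(i) $\dim\mathcal S-\dim\mathcal S_{-n}\ge2$ for every $n$;

(ii) for $m\ne n$, the matrices $c_m^{[l]}c_n^{[l]\top}$, $l\notin\mathcal I$, span $\mathcal S_m\otimes\mathcal S_n$;

(iii) $c_n^{[l]}\notin\mathcal S_{-n}$ for every $n$ and every $l\notin\mathcal I$.

Then, with probability one, Algorithm 1 returns the $A^{[l]}$, $l\notin\mathcal I$, up to equivalence.

*Proof:* Let $\mathcal V_n$ be the orthogonal complement of $\mathcal S_{-n}$ in $\mathcal S$, with basis matrix $V_n$. No nonzero vector of $\mathcal V_n$ is orthogonal to $\mathcal S_n$, while all other $\mathcal V_m$ are. Hence the sum of the $\mathcal V_n$ is direct, and $V_n^\top$ maps $\mathcal S_n$ onto $\mathbb R^{\dim\mathcal V_n}$.

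By (7) and (ii), a skew-symmetric $\Xi$ with range in $\mathcal S$ belongs to $\mathcal K$ exactly when

$$u^\top\Xi v=0\qquad(u\in\mathcal S_m,\ v\in\mathcal S_n,\ m\ne n). \tag{8}$$

Such a matrix maps $\mathcal S_n$ into $\mathcal V_n$ and vanishes on $\mathcal S^\perp$. It therefore has the form $\sum_{m,n}V_mX_{mn}V_n^\top$, and (8) says that $X_{mn}=0$ for $m\ne n$. Thus

$$\mathcal K=\Big\{\sum_nV_nX_nV_n^\top: X_n^\top=-X_n\Big\}.$$

By (i), $\mathcal V=\bigoplus_n\mathcal V_n$.

Take independent $u,v\in\mathcal V_n$ and $\Xi=uv^\top-vu^\top$. If $Z\Xi$ is skew-symmetric, then

$$(y^\top Zu)(y^\top v)=(y^\top Zv)(y^\top u)\quad\text{for all }y.$$

Unique factorization of polynomials gives $Zu=\lambda u$ and $Zv=\lambda v$ for one $\lambda$. Hence $Z$ is a scalar on each $\mathcal V_n$. Conversely, every such $Z$ solves step 2.

The $N$ scalars drawn in step 3 are almost surely distinct, so the eigenspaces are the $\mathcal V_n$. For $v\in\mathcal V_n$, (7) gives $M_l^\top v=(c_n^{[l]\top}v)a_n^{[l]}$. By (iii), this is nonzero for some $v$. ∎

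### C. Number of datasets required

The anchors' own mixing matrices come from a second run with disjoint anchors. Any dataset outside both anchor sets aligns the two runs.

**Corollary 1:** Let $N\ge2$. With probability one, two runs of Algorithm 1 recover all mixing matrices up to equivalence in each of the following cases.

(a) The model is (2), $\theta$ is generic, $|\mathcal I|=r+2$, and $K\ge4(r+1)^2+r+2$.

(b) The model is (3), each $v_n$ has dimension between 2 and $r$, and $\Theta$ is any positive definite matrix. The noise $z$ is uncorrelated between different datasets, the $U_n$ are generic, $|\mathcal I|=r$, and $K\ge r^2+r$.

*Proof:* Conditions (i)–(iii) are invariant under invertible transformations of $x_{\mathcal I}$, so we replace the anchors by their sources. Let $u_n^{[l]\top}$ be row $l$ of $U_n$, and let $U_{n,\mathcal I}$ contain its anchor rows.

(a) By (2), $c_n^{[l]}=G_ng_n^{[l]}$, where $G_n$ does not depend on $l$. The vector $g_n^{[l]}\in\mathbb R^{2r+2}$ stacks $(C_{s_n})_{\mathcal I,l}$ and $u_n^{[l]}$. These vectors consist of distinct coordinates of $\theta$.

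With $(2r+2)^2$ values of $l$, the products $g_m^{[l]}g_n^{[l]\top}$ generically span all matrices, because they can be set to all products of basis vectors. This gives (ii), and shows that $\mathcal S_n$ is the range of $G_n$.

That range contains all vectors supported on SCV $n$, so $\mathcal S$ is the whole space. The part of a vector in $\mathcal S_{-n}$ belonging to SCV $n$ lies in the range of $U_{n,\mathcal I}$, which has codimension at least 2. This gives (i). Generically, $(C_{s_n})_{\mathcal I,l}$ lies outside that range, which gives (iii).

(b) Now $c_n^{[l]}=G_nu_n^{[l]}$, where $[G_1,\dots,G_N]=(\bigoplus_nU_{n,\mathcal I})\Theta$ generically has full column rank. The same argument gives (ii) from $r^2$ values of $l$. The $\mathcal S_n$ form a direct sum and have dimension at least 2, and generically $u_n^{[l]}\neq0$. This gives (i) and (iii).

In both cases $K>2|\mathcal I|$, so the two runs can be aligned. ∎

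Case (b) is the SCV model used in the hybrid fMRI experiment of [1]. The dimensions there, $K=200$ and ranks from 2 to 10, satisfy the bound.

## VI. A Convex Solution

### A. JBSS by nuclear norm minimization

The bounds in Corollary 1 are quadratic in $r$. We now reach a linear bound under quantitative assumptions.

Let $Z^{[k]}=A^{[k]}\Lambda(A^{[k]})^{-1}$ for one diagonal matrix $\Lambda$, and let $Z$ be the dataset-diagonal matrix of these blocks. Then $C_x^{-1}Z-Z^\top C_x^{-1}$ is zero for uncorrelated SCVs, and has rank at most $Nr$ under (2). We search for such a $Z$ by minimizing the nuclear norm of this matrix. One linear constraint excludes multiples of the identity.

**Algorithm 2: Convex separation of correlated SCVs**

**Input:** the covariance $C_x$. If $N=1$, stop.
**Output:** demixing vectors, obtained by composing the maps applied in steps 1 and 5.

1. Multiply each $x^{[k]}$ by $((C_x^{-1})^{[k,k]})^{1/2}$. Let $\Omega$ be the inverse covariance of the result.
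2. Find $\hat S$ minimizing $\|[\Omega,S]\|_F$ over symmetric dataset-diagonal $S$ with $\operatorname{tr}S=0$ and $\|S\|_F=1$. This is an eigenvector problem.
3. Let $t$ be a median of the eigenvalues of $\hat S$. Set $G=\operatorname{sign}(\hat S-tI)$, choosing $\operatorname{sign}(0)\in[-1,1]$ so that $\operatorname{tr}G=0$.
4. Minimize $\|\Omega Z-Z^\top\Omega\|_*$ over dataset-diagonal $Z$ with $\operatorname{tr}(GZ)=1$.
5. Split the eigenvalues of $Z$ into two groups at the widest gap between their real parts. For each group, project each dataset onto an orthonormal basis of the corresponding invariant subspace of $Z^{[k]\top}$, and recurse.

The algorithm has no tuning parameter and does not use $r$. We assume that its subproblems are solved exactly.

### B. Recovery conditions of the convex estimator

Assume model (3), where $z_n$ has a nonsingular covariance with inverse $Q_n$. Scale the sources so that each $Q_n$ has unit diagonal. Let $\Pi_n$ be the orthogonal projector onto the range of $Q_nU_n$. Let $\kappa$, $\mu$ and $\gamma>0$ satisfy, for all indices,

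$$\|Q_n\|\le\kappa,\qquad\|\Pi_ne_k\|\le\mu,\qquad\|\Pi_nQ_ne_k\|\le\mu, \tag{9}$$

$$\|\operatorname{diag}(h)Q_n-Q_m\operatorname{diag}(h)\|_F^2\ge\gamma\|h\|^2 . \tag{10}$$

Condition (10) is required for all $h\in\mathbb R^K$ if $m\ne n$, and for all $h$ with zero sum if $m=n$. Necessarily $\kappa\ge1$ and $\gamma\le4\kappa^2$.

The *incoherence* $\mu$ is small when the correlated directions are spread over many datasets. The *gap* $\gamma$ quantifies the usual IVA-G condition for the $z_n$: none splits into two uncorrelated parts, and no two have the same covariance up to source scalings.

**Theorem 3 (exactness of Algorithm 2):** There is an absolute constant $c>0$ with the following property. If $\mu\le c\gamma/\kappa^3$, then for every $\Theta\succeq0$ and all invertible mixing matrices, Algorithm 2 recovers the sources up to scale and a common permutation.

If its input is a covariance $\hat C_x$ sufficiently close to $C_x$, the demixing directions have error $O(\|\hat C_x-C_x\|)$. The neighborhood and the constant depend on the model.

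*Proof:* Let $Q$ and $\Pi$ be block diagonal with SCV blocks $Q_n$ and $\Pi_n$. Let $E_n$ project onto the coordinates of SCV $n$, and let $\mathcal D$ be the span of the $E_n$. Elements of $\mathcal D$ commute with $Q$ and $\Pi$. Summing (10) over SCV blocks gives

$$\|[Q,X]\|_F^2\ge\gamma\|X\|_F^2 \tag{11}$$

for every symmetric dataset-diagonal $X$ orthogonal to $\mathcal D$.

*Step 1: a nuclear norm version of (11).* We show that, for an absolute constant $C_1\geq2$, every dataset-diagonal $Y$ satisfies

$$\min_{D\in\mathcal D}\|Y-D\|_*\le\frac{C_1\kappa^2}{\gamma}\,\|QY-Y^\top Q\|_* . \tag{12}$$

The argument adapts Matoušek's extrapolation method [16]. Let $\varphi(t)=\operatorname{sign}(t)|t|^{1/2}$. Ricard's theorem on Mazur maps [15] gives an absolute $C_0$ such that Hermitian matrices of any size satisfy

$$\|\varphi(S)-\varphi(S')\|_F^2\le C_0\|S-S'\|_* . \tag{13}$$

Put $\rho=\|QY-Y^\top Q\|_*$ and $S=(Y+Y^\top)/2$. Since $Q^{[k,k]}=I$, the dataset-diagonal part of $QY-Y^\top Q$ is $Y-Y^\top$. Keeping only diagonal blocks cannot increase the nuclear norm. Hence $\|Y-S\|_*\le\rho/2$, and so $\|[Q,S]\|_*\le2\kappa\rho$.

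Choose $D\in\mathcal D$ minimizing $\operatorname{tr}|S-D|^{3/2}$. The optimality condition says that $X=\varphi(S-D)$ is orthogonal to $\mathcal D$. Also, $\|X\|_F^2=\|S-D\|_*$.

Let $V=\exp(iQ/\kappa)$. In an eigenbasis of $Q$, the inequality $|e^{ia}-e^{ib}|\ge|a-b|/2$ on $[0,1]$ gives $\|[Q,X]\|_F\le2\kappa\|[V,X]\|_F$. Integrating the derivative of $e^{i\tau Q/\kappa}Se^{-i\tau Q/\kappa}$ over $0\le\tau\le1$ gives $\|[V,S]\|_*\le\|[Q,S]\|_*/\kappa$. Applying (13) to $S-D$ and $V(S-D)V^*$ now yields

$$\gamma\|S-D\|_*\le4\kappa^2\|[V,X]\|_F^2\le4C_0\kappa^2\|[V,S]\|_*\le8C_0\kappa^2\rho .$$

This proves (12) with $C_1=8C_0+2$. We take $c=1/(152C_1)$, so that $\kappa\mu\le4c\le1/76$.

*Step 2: normalization.* Since $C_s\succeq Q^{-1}$, we have $C_s^{-1}=Q-L$ with $0\preceq L\preceq Q$. The identity $L=Q(C_s-Q^{-1})C_s^{-1}$ and symmetry show that $L=\Pi L\Pi$. Note that $\|L\|\le\kappa$, however large $\Theta$ is.

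By (9), the columns of $\Pi$ belonging to one dataset form a matrix of norm at most $\mu$, because they lie in different SCVs. The same holds for $\Pi Q$. Hence, for dataset-diagonal $H$,

$$\|\Pi H\|_F\le\mu\|H\|_F,\qquad\|\Pi H\|_*\le\mu\|H\|_*,\qquad\|\Pi QH\|_*\le\mu\|H\|_* . \tag{14}$$

Also, $\|L^{[k,k]}\|\le\kappa\mu^2\le\mu$.

After the algorithm's normalization, $\Omega^{[k,k]}=I$. The true demixing matrix of dataset $k$ is then $(I-L^{[k,k]})^{-1/2}$ times an orthogonal matrix. The algorithm is equivariant under orthogonal changes within datasets, so we may drop these orthogonal factors. Thus

$$\Omega=B(Q-L)B,\qquad\|B-I\|\le\mu,\qquad\|B^{-1}-I\|\le\mu,$$

where $B$ is the symmetric dataset-diagonal demixing matrix.

Write $Z=B^{-1}YB$. The convex objective becomes

$$f(Y)=\|\mathcal L(Y)\|_*,\qquad\mathcal L(Y)=B\big((Q-L)Y-Y^\top(Q-L)\big)B .$$

*Step 3: the objective grows away from $\mathcal D$.* Write $Y=D+H$, with $D\in\mathcal D$ nearest to $Y$ in nuclear norm. Let $\Pi'$ be the orthogonal projector onto the range of $B\Pi$. The two projectors have equal rank, so

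$$\|\Pi'-\Pi\|=\|(I-\Pi')(I-B)\Pi\|\le\mu .$$

Since $\mathcal L(D)=B[D,L]B$, we have $\mathcal L(D)=\Pi'\mathcal L(D)\Pi'$.

Put $X=\mathcal L(H)$ and $X_0=QH-H^\top Q$. By (14),

$$\|X-X_0\|_*\le8\kappa\mu\|H\|_*,\qquad\|\Pi X_0\|_*\le2\kappa\mu\|H\|_* .$$

Together with $\|X_0\|_*\le2\kappa\|H\|_*$, these give $\|\Pi'X\|_*\le12\kappa\mu\|H\|_*$. We now keep only the two diagonal blocks defined by $\Pi'$, and use that $X$ is skew-symmetric:

$$\begin{aligned}f(Y)&\ge\|\mathcal L(D)+\Pi'X\Pi'\|_*+\|(I-\Pi')X(I-\Pi')\|_*\\&\ge f(D)+\|X\|_*-3\|\Pi'X\|_*\\&\ge f(D)+\Big(\frac{\gamma}{C_1\kappa^2}-44\kappa\mu\Big)\|H\|_* .\end{aligned} \tag{15}$$

The last line uses (12).

*Step 4: $G$ is aligned with some SCV.* We show that $|\operatorname{tr}(GE_n)|\ge K/2$ for some $n$. For symmetric dataset-diagonal $S$, Step 2 gives

$$\|[\Omega,S]-[Q,S]\|_F\le8\kappa\mu\|S\|_F .$$

The space $\mathcal D$ contains a traceless matrix of unit norm, so $\|[Q,\hat S]\|_F\le16\kappa\mu$. Let $D_0$ be the orthogonal projection of $\hat S$ onto $\mathcal D$, and put $H_0=\hat S-D_0$. By (11),

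$$\|H_0\|_F\le16\kappa\mu/\sqrt\gamma\le32c<\tfrac14 .$$

Write $D_0-tI=\sum_nd_nE_n$. As $D_0$ is traceless, $K\sum_nd_n^2\ge\|D_0\|_F^2\ge\frac12$. Since $\sum_n\|H_0E_n\|_F^2\le\frac1{16}$, some $n$ with $d_n\ne0$ satisfies $\|H_0E_n\|_F^2\le Kd_n^2/8$.

Suppose $d_n>0$; the other case is symmetric. Let $F$ be the spectral projector of $\hat S-tI$ for $(-\infty,0]$. From $(\hat S-tI-d_nI)E_n=H_0E_n$, we get $d_n^2\operatorname{tr}(FE_n)\le\|H_0E_n\|_F^2$. Since $G\succeq I-2F$, it follows that $\operatorname{tr}(GE_n)\ge3K/4$.

*Step 5: every minimizer lies in $\mathcal D$.* The constraint is $\ell(Y)=1$, where $\ell(Y)=\operatorname{tr}(BGB^{-1}Y)$. We have $\|BGB^{-1}-G\|\le3\mu$. Hence $|\ell(H)|\le2\|H\|_*$, and $|\ell(E_n)|\ge K/4$ for the index found in Step 4. The program is thus feasible, and its minimum is attained because $f$ is a seminorm.

The rank of $E_nL$ is at most $\operatorname{tr}\Pi_n\le K\mu^2$, so $f(E_n)\le4\kappa\mu^2K$. For a feasible $Y=D+H$, consider

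$$D'=D+\frac{\ell(H)}{\ell(E_n)}E_n .$$

This matrix is feasible, and $f(D')\le f(D)+32\kappa\mu^2\|H\|_*$. By (15) and the choice of $c$,

$$f(Y)-f(D')\ge\frac{\gamma}{2C_1\kappa^2}\|H\|_* . \tag{16}$$

Every minimizer therefore has $H=0$ and equals some $\sum_n\lambda_nE_n$. The $\lambda_n$ are not all equal, because $\ell(I)=0$.

In every dataset, the $n$th true demixing vector is an eigenvector of $Z^{[k]\top}$ with eigenvalue $\lambda_n$. The algorithm thus splits the SCVs exactly into two nonempty groups. Each group again follows (1) and (3), with the same bounds (9) and (10). After $N-1$ splits, all sources are separated.

*Step 6: perturbation.* Let $\delta=\|\hat C_x-C_x\|$ be small. Then $\Omega$ changes by $O(\delta)$. Step 4 remains valid, since its bound on $H_0$ is strict. The objective changes by $O(\delta)\|Y\|_*$.

Adding a multiple of $I$ affects neither the program nor the split, so take a traceless minimizer $Y$. As $\|D'\|_*\le10\|Y\|_*$, (16) gives $\|H\|_*=O(\delta)\|Y\|_*$. After scaling to $\|Y\|_*=1$, the matrix $D$ has trace $O(\delta)$ and nuclear norm $1+O(\delta)$. Its widest eigenvalue gap is therefore bounded below in terms of $N$ and $K$.

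Perturbation of separated spectral projectors now shows that the computed subspaces are within $O(\delta)$ of an exact split. Each recursive input is within $O(\delta)$ of an exact input. The exact inputs form a compact family, indexed by SCV subsets and orthonormal bases, so induction on $N$ finishes the proof. ∎

### C. Cross-rank proportional to the number of datasets

**Corollary 2:** Suppose that (10) holds, that the eigenvalues of every $Q_n$ lie in $[1/\kappa,\kappa]$, and that each $U_n$ has independent standard Gaussian entries. There is an absolute constant $C$ such that, for $0<\beta<1$, if

$$K\ge C\kappa^{12}\gamma^{-2}\big(r+\log(NK/\beta)\big),$$

then with probability at least $1-\beta$, the conclusions of Theorem 3 hold for all $\Theta$ and all mixing matrices.

*Proof:* Put $\tau^2=2\log(3NK/\beta)$. Each of the bounds

$$\sigma_{\min}(U_n)\ge\sqrt K-\sqrt r-\tau,\qquad\|U_n^\top y\|\le(\sqrt r+\tau)\|y\|$$

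fails with probability at most $e^{-\tau^2/2}$, for fixed $y$ [19]. We apply the second to $y=Q_ne_k$ and $y=Q_n^2e_k$, and take a union bound over at most $3NK$ events.

For large $C$, we obtain $\sigma_{\min}(Q_nU_n)\ge\sqrt K/(2\kappa)$. Since $\|\Pi_ny\|\le\|U_n^\top Q_ny\|/\sigma_{\min}(Q_nU_n)$, condition (9) holds with

$$\mu=2\kappa^3(\sqrt r+\tau)/\sqrt K\le c\gamma/\kappa^3 .$$

Theorem 3 applies. ∎

The constants $\kappa$ and $\gamma$ can be independent of both $N$ and $K$. Let $J_n$ be independent symmetric random sign matrices with zero diagonal. For an absolute constant $b$, all $J_n$ and all entrywise products $J_m\circ J_n$, $m\ne n$, have norm at most $b\sqrt K$ with probability at least $1-4N^2e^{-K}$ [20]. For $Q_n=I+J_n/(2b\sqrt K)$, the left side of (10) equals

$$\frac{(K-1)\|h\|^2-h^\top(J_m\circ J_n)h}{2b^2K}.$$

For $K$ above an absolute constant, we may therefore take $\kappa=2$ and $\gamma=1/(4b^2)$.

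## VII. Relationship to Other Methods

### A. JBSS and dependent sources

The identifiability results in [1] and [3]–[5] assume cross-rank zero. Joint independent subspace analysis [21] allows dependence inside groups of sources. It requires independence between groups and recovers only the subspace of each group. Here, every pair of SCVs may be correlated, and individual sources are recovered. Xu et al. [22] identify dependent components when one mixing matrix is observed in several domains. In our setting, the $K$ mixing matrices are unrelated and only one joint covariance is used.

### B. Algebraic tensor decompositions

Linearizing a rank-one condition is an idea we take from De Lathauwer [10]. Gong et al. [11] use a coupled version for JBSS with independent, nonstationary SCVs. The closest algorithm to ours is that of Domanov and De Lathauwer [12], who follow such a linearization with joint block diagonalization to compute block term decompositions. Step 2 of Algorithm 1 is a skew-symmetric form of the method of Cai and Liu [13]. Our contribution is to apply these tools to pairs of private directions on anchor datasets, which cancels the unknown cross-covariances.

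### C. Convex methods for low-rank structure

Chandrasekaran, Parrilo and Willsky [18] remove hidden factors from an inverse covariance by convex programming, when the remainder is sparse in a known basis. In JBSS, that basis is the unknown. Inequality (15) follows the null space argument for nuclear norm minimization [17]. The commutator eigenproblem in Algorithm 2 follows Maehara and Murota [14].

## VIII. Discussion

Theorem 1 is a generic statement, and special models can fail to be identifiable. It does not determine the threshold for $N\le3$ or for $r\in\{1,2\}$. In those cases, Corollary 1 still gives exact recovery with more datasets.

We do not have an efficient algorithm at the threshold $K=r+2$. Algorithm 2 reaches the order of the threshold when $r\ge\log N$ and the constants in Corollary 2 are fixed, but our bound on the ratio $K/r$ is large. Its guarantee also excludes white $z_n$, for which the gap is zero. Corollary 1(b) treats that case.

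For independent samples with finite fourth moments, Theorem 3 gives error of order $T^{-1/2}$ in probability from $T$ samples. We have not derived explicit sample sizes or run numerical experiments. The rank condition is itself a modeling assumption, and its fit to fMRI data remains to be tested.

## IX. Conclusion

Second-order JBSS remains possible when the SCVs are strongly correlated, provided that the cross-rank is suitably bounded. For generic models with $N\ge4$ and $r\ge3$, the exact requirement is $K\ge r+2$. An analytic solution succeeds generically with order $r^2$ datasets. For well-conditioned models with a fixed gap and Gaussian loadings, a convex solution succeeds with high probability with order $r+\log N$ datasets.
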